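# DUALITY FOR φ-DIVERGENCE PENALTY FUNCTIONS: AN ELEMENTARY PROOF VIA POINTWISE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The duality theorem of Ben-Tal and Teboulle for the φ-entropic penalty is proved without infinite dimensional convex analysis. A smoothed dual is maximized over a box. The resulting densities are monotone functions of affine functions of the constraints, so a subsequence converges pointwise, and Fatou's lemma completes the proof.

The theorem as printed lacks a necessary growth condition. We prove it for integrable constraints when the dual objective is finite, which for bounded constraints means exactly that φ is superlinear. Under Slater's condition, equality of the values and dual attainment need no growth condition. For kernels of linear growth and bounded constraints, the theorem holds once singular mass is admitted.

**Key Words:** Stochastic Programming, φ-divergence, Conjugate Duality, Helly Selection, Certainty Equivalent.

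## 1. Introduction

Consider a program whose $m$ constraints depend on a random vector $b$:

$$\text{(SP)}\qquad \inf\{g_0(x):\ g(x,b)\le 0\}.$$

Ben-Tal and Teboulle [1] replace these constraints by a penalty. If $b$ has density $f_b$ and $p>0$ is a parameter, the penalty at $x$ is the value of

$$\text{(P)}\qquad \inf_f\Big\{\int_T p f_b(t)\,\phi\Big(\frac{f(t)}{f_b(t)}\Big)dt:\ \int_T g(x,t)f(t)\,dt\le 0\Big\},$$

where $f$ ranges over probability densities. Their theory rests on the finite dimensional dual

$$\text{(D)}\qquad \sup_{y\ge0,\ \eta\in\mathbb R}\Big\{\eta-pE\,\phi^*\Big(\frac{\eta-y^tg(x,b)}{p}\Big)\Big\}.$$

Their main result, [1, Theorem 3.1], makes three assertions.† If (P) is feasible, then $\min(P)=\sup(D)$, with the minimum attained. If (P) is strictly feasible, the supremum is attained too. Finally, provided $\lim_{r\to-\infty}\phi^*(r)<\infty$, (P) is feasible exactly when $\sup(D)<\infty$. Two questions arise:

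(1) For which kernels $\phi$ are these assertions true?

(2) How little is needed to prove them?

As to (1), the theorem is false in its printed generality. The argument in [1] places $g(x,\cdot)$ in $C(T)$ with the maximum norm, and takes the conjugate integral functional to be finite on all of $C(T)$. This requires $\phi(s)/s\to\infty$. We prove all three assertions for every such kernel and every bounded measurable $g(x,\cdot)$, and more generally for integrable $g(x,\cdot)$ when the dual objective is finite. For every other kernel the third assertion fails already on $T=[0,1]$, and we prove a corrected version for bounded constraints.

As to (2), the proof in [1] uses Fenchel–Rockafellar duality in a space of measures [11], Rockafellar's conjugacy theorem for integral functionals [13], and a theorem of the alternative for infinite linear programs. Later treatments use quasi relative interiors [2], Orlicz spaces [9], weak topologies on signed measures [4], or conic cores [5]. The discretization method of Shekhar and Agrawal [14] works on a cube, and relies on finite dimensional duality, data processing and weak lower semicontinuity.

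The shortest earlier route known to us goes through the value function of (P) and has three steps. The conjugate of the value function is computed by interchanging supremum and integral. The biconjugation theorem is applied. Lower semicontinuity and attainment are then obtained from weak compactness in $L^1$, or from a Komlós-type lemma.

Our proof of the main theorem has none of these steps. It uses the Bolzano–Weierstrass theorem, the first order condition at a maximum, and the convergence theorems of integration. Its key observation is that approximate solutions can be chosen from a family which is sequentially compact for *pointwise* convergence. Neither smoothness nor strict convexity of $\phi$ is required.

The duality statements themselves are known in substance. See [2], [4], [9], and Borwein and Lewis [3] for the singular mass. Several ingredients also have predecessors:

- The pointwise sequential compactness of affine functions is due to Geyer [8], who used it with Fatou's lemma to complete exponential families; see also [7] and [6]. This is the closest earlier idea. Lemma 3.1 combines it with the diagonal argument of Helly's selection theorem.
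- The smoothing is a truncated form of Moreau's regularization [10].
- Results like Lemma 3.3 appear in [2] and [5].

We have not seen these ingredients combined into a proof of the duality theorem.

Section 2 fixes notation, and Section 3 contains the proof. Section 4 treats the growth condition. The last section records a corrected form of the minimax theorem [1, Theorem 6.1] for right-hand side programs.

† Statement numbers refer to the 1984 report. We have not compared it with the journal version.

## 2. The Penalty Problem and its Smoothed Dual

As in [1], $\Phi$ is the class of continuous convex functions $\phi:[0,\infty)\to\mathbb R$ with $\phi(1)=0$. Put

$$\phi^*(r)=\sup_{s\ge0}\{rs-\phi(s)\},\qquad c=\lim_{s\to\infty}\phi(s)/s .$$

Then $\phi^*$ is nondecreasing and at least $-\phi(0)$. It is finite for $r<c$ and infinite for $r>c$. In particular, the proviso $\lim_{r\to-\infty}\phi^*(r)<\infty$ always holds.

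Replacing $\phi$ by $p\phi$, we take $p=1$. Subtracting from $\phi$ a supporting line at $s=1$ leaves (P) unchanged and only translates $\eta$ in (D). So we also take $\phi\ge0$.

Fix $x$, write $g=g(x,b)$, and assume $E|g|<\infty$. We read "$T$ is the support of $b$" as $f_b>0$ on $T$, and work with the ratio $h=f/f_b$. No topology on $T$ is needed. Let $H$ be the set of measurable $h\ge0$ with $E[(1+|g|)h]<\infty$, and call $h\in H$ a *density* if $Eh=1$. For $\lambda=(\eta,y)$ put $w_\lambda=\eta-y^tg$, and let $\Lambda=\mathbb R\times\mathbb R^m_+$. The two problems become

$$\text{(P)}\qquad \inf\{E\phi(h):\ h\in H,\ Eh=1,\ E[gh]\le0\},$$

$$\text{(D)}\qquad d:=\sup_{\lambda\in\Lambda}D(\lambda),\qquad D(\lambda)=\eta-E\phi^*(w_\lambda)\in[-\infty,\infty).$$

Note that $d\ge D(0)=0$. The definition of $\phi^*$ gives, for all $h\in H$,

$$D(\lambda)\le L(h,\lambda):=\eta+E[\phi(h)-w_\lambda h]=E\phi(h)+\eta(1-Eh)+y^tE[gh].\tag{2.1}$$

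Hence $d\le\inf(P)$. The growth condition is

$$\text{(F)}\qquad D(\lambda)>-\infty\quad\text{for all }\lambda\in\Lambda .$$

For bounded $g$, (F) is equivalent to $c=\infty$.

To smooth the dual, define for $k=1,2,\dots$

$$\psi_k(r)=\max_{0\le s\le k}\{rs-\phi(s)-s^2/k\}.$$

The maximizer $\tau_k(r)$ is unique by strict concavity. It is therefore continuous in $r$, since $[0,k]$ is compact. The inequalities

$$(r'-r)\tau_k(r)\le\psi_k(r')-\psi_k(r)\le(r'-r)\tau_k(r')$$

show that $\tau_k$ is nondecreasing and that $\psi_k'=\tau_k$. Since $0\le\tau_k\le k$ and $g$ is integrable, $D_k(\lambda)=\eta-E\psi_k(w_\lambda)$ is continuously differentiable on $\mathbb R^{m+1}$, with

$$\nabla D_k(\lambda)=(1-Eh,\ E[gh]),\qquad h=\tau_k(w_\lambda).\tag{2.2}$$

Finally, $-\phi(0)\le\psi_k\uparrow\phi^*$, so $D_k\downarrow D$ by monotone convergence.

## 3. The Duality Theorem

The first lemma supplies the compactness.

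**Lemma 3.1.** Let $\sigma_n:\mathbb R\to[0,\infty)$ be continuous and nondecreasing, and let $\ell_n:\mathbb R^m\to\mathbb R$ be affine. Then a subsequence of $\sigma_n\circ\ell_n$ converges at every point of $\mathbb R^m$, with limits in $[0,\infty]$.

**Proof:** Every sequence $v_n$ in a Euclidean space has a subsequence along which, for each $z$, the sign of $v_n^tz$ is eventually constant. This is clear if $v_n=0$ infinitely often, and in particular in dimension zero. Otherwise pass to a subsequence with $v_n/|v_n|\to v$. This settles every $z\notin v^\perp$. For $z\in v^\perp$, project the $v_n$ onto $v^\perp$ and use induction on the dimension.

For rational $q$, the set $\{z:\sigma_n(\ell_n(z))>q\}$ is empty, all of $\mathbb R^m$, or an open half-space. So it has the form $\{z:v_{n,q}^t(1,z)>0\}$. A diagonal argument over $q$ gives a subsequence along which, for each $z$ and $q$, the inequality $\sigma_n(\ell_n(z))>q$ is eventually true or eventually false. No rational can then lie strictly between the lower and upper limits of $\sigma_n(\ell_n(z))$. □

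The second lemma produces approximate solutions of this form.

**Lemma 3.2.** Suppose $d<\infty$. For each $n\ge1$ there are $k$ and $\lambda\in\Lambda$ such that $h_n=\tau_k(w_\lambda)$ satisfies

$$E\phi(h_n)+n|1-Eh_n|+n\sum_{i=1}^m\big(E[g_ih_n]\big)^+\le d+\frac1n.\tag{3.1}$$

**Proof:** The increasing open sets $\{D_k<d+1/n\}$ cover the compact box $B=[-n,n]\times[0,n]^m$, so one of them contains $B$. For this $k$, let $\lambda$ maximize $D_k$ over $B$, and put $h_n=\tau_k(w_\lambda)$. The first order condition says that $\mu^t\nabla D_k(\lambda)\le\lambda^t\nabla D_k(\lambda)$ for all $\mu\in B$. Hence, by (2.2) and the definition of $\tau_k$,

$$E\phi(h_n)+\mu^t\nabla D_k(\lambda)\le E\big[\phi(h_n)+h_n^2/k\big]+\lambda^t\nabla D_k(\lambda)=D_k(\lambda)<d+\frac1n .$$

Maximizing the left side over $\mu\in B$ gives (3.1). □

The third lemma is needed only because a feasible density might have infinite divergence.

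**Lemma 3.3.** For each density $h$ there is a bounded density $\tilde h$ with $E[g\tilde h]=E[gh]$.

**Proof:** Put $v(A)=E[(1,g)\,h\,1_A]\in\mathbb R^{m+1}$. Consider the span of the vectors $v(A)$ with $h$ bounded on $A$, and choose among them a basis $v(A_1),\dots,v(A_r)$. The vector $v(\{h>M\})=\lim_N v(\{M<h\le N\})$ lies in this span and tends to $0$ as $M\to\infty$. So it equals $\sum_j a_jv(A_j)$, with coefficients tending to $0$. Take $M$ so large that $\sum_j|a_j|\le1$ and $h\le M$ on every $A_j$. Then $\tilde h=h\,(1_{\{h\le M\}}+\sum_ja_j1_{A_j})$ is the required density. □

**Theorem 3.1.** Let $\phi\in\Phi$ and $E|g|<\infty$.

(a) Under (F), if (P) is feasible, then $\inf(P)$ is attained and $\min(P)=\sup(D)$.

(b) Under (F), $\sup(D)<\infty$ if and only if (P) is feasible.

(c) With or without (F), if some density satisfies $E[g_ih]<0$ for all $i$, then $\sup(D)$ is attained and $\inf(P)=\max(D)$.

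In particular, all the assertions of [1, Theorem 3.1] hold when $g$ is bounded and $\phi(s)/s\to\infty$.

**Proof:** (a), (b). If (P) is feasible, Lemma 3.3 gives a bounded feasible density, so $d\le\inf(P)<\infty$. It remains to show that if $d<\infty$, there is a feasible $h$ with $E\phi(h)\le d$.

Take $h_n$ from Lemma 3.2. Since $\phi\ge0$, (3.1) gives

$$Eh_n\to1,\qquad \limsup_n E[g_ih_n]\le0,\qquad \limsup_n E\phi(h_n)\le d.\tag{3.2}$$

By Lemma 3.1, a subsequence converges pointwise to some $h$. Fatou's lemma gives $Eh\le1$, so $h$ is finite almost surely.

Let $\lambda\in\Lambda$ with $D(\lambda)>-\infty$. The functions $\phi(h_n)-w_\lambda h_n$ have the integrable lower bound $-\phi^*(w_\lambda)$. Also $\limsup_n L(h_n,\lambda)\le d$, by (3.2). A second use of Fatou's lemma shows that $\phi(h)-w_\lambda h$ is integrable and

$$\eta+E[\phi(h)-w_\lambda h]\le d.\tag{3.3}$$

Under (F) this applies to every $\lambda\in\Lambda$. Taking $\lambda=0$ and then $\lambda=(0,e_i)$ shows that $\phi(h)$ and each $g_ih$ are integrable. Thus $h\in H$, and (3.3) reads

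$$E\phi(h)+\eta(1-Eh)+y^tE[gh]\le d\qquad\text{for all }\eta\in\mathbb R,\ y\ge0 .$$

This forces $Eh=1$, $E[gh]\le0$ and $E\phi(h)\le d$.

(c) By Lemma 3.3 there are a bounded density $h_0$ and $\delta>0$ with $E[g_ih_0]\le-\delta$ for all $i$. In particular $d<\infty$. Applying (2.1) to $h_0$ and to the constants $0$ and $2$ gives

$$D(\lambda)\le\min\Big\{E\phi(h_0)-\delta\sum_iy_i,\quad \phi(0)+\eta,\quad \phi(2)-\eta+2y^tEg\Big\}.\tag{3.4}$$

So the nonempty set $\{\lambda\in\Lambda:D(\lambda)\ge0\}$ is bounded. Since $D=\inf_kD_k$ is upper semicontinuous, it attains its supremum.

To compare the values, fix $0<\varepsilon<1$ and set

$$\hat h_n=(1-\varepsilon)h_n+\varepsilon a_nh_0,\qquad a_n=\frac{1-(1-\varepsilon)Eh_n}{\varepsilon}\to1 .$$

Then $E\hat h_n=1$, and $\limsup_nE[g_i\hat h_n]\le-\varepsilon\delta$ by (3.2). So $\hat h_n$ is feasible for large $n$. Convexity, (3.2) and bounded convergence give $\inf(P)\le(1-\varepsilon)d+\varepsilon E\phi(h_0)$. Let $\varepsilon\to0$. □

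## 4. The Growth Condition and Kernels of Linear Growth

Condition (F) cannot be omitted, either for bounded or for unbounded constraints.

**Example 4.1** [Linear growth]. Take any $\phi\in\Phi$ with $c<\infty$, such as the Hellinger or variation kernel of [1, Table 2.1]. Let $b$ be uniform on $[0,1]$ and $g=b$. Then (P) is infeasible. If $D(\lambda)>-\infty$, then $\eta-yb\le c$ almost surely, so $\eta\le c$. Thus $\sup(D)\le c+\phi(0)<\infty$, and (b) fails.

**Example 4.2** [Heavy tails]. Let $\phi(s)=s\log s-s+1$, so that $\phi^*(r)=e^r-1$. Let $b$ have density $2t^{-3}$ on $[1,\infty)$, and let $g=3-b$. Then $D(\eta,y)=-\infty$ for $y>0$, so $d=0$. The problem is strictly feasible, and Theorem 3.1(c) gives $\inf(P)=0$. Only $h=1$ has zero divergence, and it is infeasible because $Eb=2$. So (a) fails.

When $c<\infty$, the limit $h$ found in Section 3 may have lost some mass. The remedy, as in [3], is to admit this mass at the price $c$ per unit. Suppose $g$ is bounded, and let $C\subset\mathbb R^m$ be the compact support of its law. Consider

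$$(\bar P)\qquad\inf\Big\{E\phi(h)+c\,\nu(C):\ Eh+\nu(C)=1,\ \ E[gh]+\int_Cz\,d\nu(z)\le0\Big\},$$

over $h\in H$ and finite nonnegative measures $\nu$ on $C$.

**Theorem 4.1.** Let $\phi\in\Phi$ with $c<\infty$, and let $g$ be bounded. Then $\sup(D)<\infty$ if and only if $(\bar P)$ is feasible. In that case $\min(\bar P)=\sup(D)$, and the minimum is attained with a finitely supported $\nu$.

**Proof:** Let $(h,\nu)$ be feasible. Its cost is finite, since $\phi(s)\le\phi(0)+cs$. If $\lambda\in\Lambda$ and $D(\lambda)>-\infty$, then $w_\lambda\le c$ almost surely, so $\eta-y^tz\le c$ on $C$. By (2.1),

$$D(\lambda)\le E\phi(h)+\int_C(\eta-y^tz)\,d\nu(z)\le E\phi(h)+c\,\nu(C).$$

Conversely, suppose $d<\infty$. Take $h_n\to h$ as in the proof of Theorem 3.1, where (3.2) and (3.3) were derived without (F). Put $\theta=1-Eh\ge0$. Using (3.3) with $y=0$ and $\eta\uparrow c$ gives $E\phi(h)+c\theta\le d$.

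By dominated convergence $E(h-h_n)^+\to0$, so $\theta_n:=E(h_n-h)^+\to\theta$. Write $E[g(h_n-h)^+]=\theta_n\gamma_n$, with $\gamma_n$ in the compact set $\operatorname{conv}C$. Along a subsequence $\gamma_n\to\gamma\in\operatorname{conv}C$, and (3.2) gives

$$E[gh]+\theta\gamma=\lim_nE[gh_n]\le0 .$$

Let $\nu$ be $\theta$ times a finitely supported probability on $C$ with mean $\gamma$. Then $(h,\nu)$ is feasible and costs at most $d$. □

If $T$ is compact and is the topological support of $b$, and $g(x,\cdot)$ is continuous, then $C=g(x,T)$. The optimal $\nu$ can then be placed on finitely many points of $T$.

**Example 4.3** [Variation distance]. Let $\phi(s)=|s-1|$, let $b$ be uniform on $[0,1]$, and let $g=b-\frac18$. Here $\phi^*(r)=\max(r,-1)$ for $r\le1$. At $\lambda=(\frac12,4)$ we have $w_\lambda=1-4b$ and $D(\lambda)=1$. The function $1_{[0,1/2]}$, together with mass $\frac12$ at $b=0$, is feasible for $(\bar P)$ at cost $1$. So $d=1$, and $\inf(P)=1$ by Theorem 3.1(c).

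An optimal density would give equality in (2.1), so it would maximize $(1-4t)s-|s-1|$ over $s\ge0$ for almost every $t$. This forces $h=1_{[0,1/2]}$, which is not a density. Thus (a) can fail for a bounded and strictly feasible problem.

## 5. Right-Hand Side Programs

Now let the constraints of (SP) be $a(x)\ge b$. Assume that $g_0:\mathbb R^n\to\mathbb R$ is convex, that $a:\mathbb R^n\to\mathbb R^m$ has concave components, and that $E|b|<\infty$. For $y\ge0$ put

$$W(y)=\sup_\eta\{\eta-E\phi^*(\eta-y^tb)\},\qquad K(x,y)=g_0(x)+W(y)-y^ta(x),$$

and let $W=-\infty$ elsewhere. In the terminology of [1], $W(y)$ is the new certainty equivalent of $y^tb$.

The result below is a standard perturbation argument in $\mathbb R^m$. It uses two facts from [12, Theorems 7.2, 23.4 and 12.2]. A convex function that is finite at an interior point of its effective domain has a subgradient there. A proper upper semicontinuous concave function equals its concave biconjugate.

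**Theorem 5.1.** Let $\phi\in\Phi$. Suppose that $E[b_ih_0]<a_i(\hat x)$ for all $i$, for some $\hat x$ and some density $h_0$. Then

$$\inf_x\sup_{y\ge0}K(x,y)=\max_{y\ge0}\inf_xK(x,y).$$

**Proof:** Use Sections 2 and 3 with $g=b$, so that $W(y)=\sup_\eta D(\eta,y)$. The function $D$ is concave and upper semicontinuous. The last two bounds in (3.4) need no feasibility assumption. They keep $\eta$ bounded when $y$ is bounded and $D$ is bounded below. Hence $W$ is concave and upper semicontinuous, with $W(0)=0$ and $W(y)\le y^tEb$. Put

$$V(z)=\sup_{y\ge0}\{W(y)-y^tz\},\qquad \pi(u)=\inf_x\{g_0(x)+V(a(x)+u)\}.$$

Both functions are convex and nonincreasing, and $\pi(0)=\inf_x\sup_{y\ge0}K(x,y)$.

By Lemma 3.3 we may take $h_0$ bounded. Then (2.1) gives $V(z)\le E\phi(h_0)<\infty$ for $z\ge E[bh_0]$, so $\pi<\infty$ near $0$. If $\pi(0)=-\infty$, the assertion is trivial. Otherwise $\pi$ has a subgradient $-y$ at $0$, and $y\ge0$ by monotonicity. Taking $u=z-a(x)$ gives

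$$\pi(0)\le g_0(x)-y^ta(x)+V(z)+y^tz\qquad\text{for all }x,z.$$

By biconjugation, $\inf_z\{V(z)+y^tz\}=W(y)$. So $\pi(0)\le\inf_xK(x,y)$. The reverse inequality holds for every $y\ge0$. □

The hypothesis in [1, Theorem 6.1] is that $a_i(\hat x)>\operatorname{ess\,inf}b_i$ for each $i$. If $m=1$, or if the $b_i$ are independent, the event $\{b_i<a_i(\hat x)\text{ for all }i\}$ then has positive probability. Conditioning on this event provides $h_0$. For dependent components that hypothesis is insufficient.

**Example 5.1** [Dependent components]. Let $b$ be uniform on $\{(1,-1),(-1,1),(1,1)\}$. Take $g_0=0$, $a=0$ and $\phi(s)=s\log s-s+1$. Then $a_i=0>-1=\operatorname{ess\,inf}b_i$, and

$$\inf_xK(x,y)=-\log\frac{2\cosh(y_1-y_2)+e^{-y_1-y_2}}{3}.$$

The supremum over $y\ge0$ is $\log(3/2)$, and it is not attained.
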